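# Slow Drift Triples the Cost of Locating a Small Regression

Claude

*Autonomous unpublished manuscript*

### Sharp Asymptotic Benchmarking Budgets under Gaussian Noise

**Abstract.** Melis (2026) recommends that benchmarks on stateful machines rely only on differences measured within one experiment. We determine how far this method can be improved when the task is to find which of $N$ commits caused a single slowdown of known size $\omega$. Let the noise be Gaussian jitter of standard deviation $\sigma$ plus a Gaussian random walk with steps of standard deviation $s$. Fix the confidence, let $N\to\infty$, $\omega/\sigma\to0$ and $s/\sigma\to0$, and count runs in units of $\sigma^2\omega^{-2}\ln N$. The best search built from differences between at most $m$ versions at a time costs $24m^2/(m^2-1)$, which is $32$ for pairs. The best unrestricted search costs $8$ when $\omega\gg\sqrt{\sigma s}$ but $24$ when $\omega\ll\sqrt{\sigma s}$, even if it knows the law of the noise. In the latter regime, two-version experiments can therefore be improved by a factor of $4/3$ and no more. The lower bounds are non-asymptotic and extend to mean-reverting Gaussian drift. The constant $24$ is also attainable against adaptive noise whose conditional mean is the same for all versions, with $\sigma$ replaced by a moment bound on the error of a one-step forecast.

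## 1 Introduction

When a benchmark shows that a program has become slower, the next task is to find the commit responsible. Developers do this by bisection. For a small slowdown, most runs are spent on averaging out noise. Meanwhile the machine warms up, cools down and takes on other work, so the baseline moves.

Melis (2026) studies benchmarking on such stateful machines. That paper sets absolute run times aside in favour of *deltas*, the differences between programs measured in the same experiment. It proves that randomized designs estimate deltas at the $n^{-1/2}$ rate of independent noise. For a history of versions, it suggests combining two-version experiments.

The rate cannot be improved, but two questions about the cost remain. Are two-version experiments the best use of deltas? How much could be saved by modelling the machine and using absolute times as well? Melis does not consider the search for a regression, and we use that task to give both questions exact answers. For one regression of known size $\omega$ in a linear history, we prove the following.

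1. **A lower bound for every search.** Under Gaussian jitter and a slow Gaussian random walk, locating a sufficiently small regression takes asymptotically three times as many runs as without the walk. We identify the scale of $\omega$ at which this happens and also treat mean-reverting drift (Section 4).
2. **The cost of using deltas.** Under Gaussian noise with slow drift, we find the asymptotic budget of the best search that compares at most $m$ versions per experiment (Section 5).
3. **A search for adaptive environments.** It attains the same constant as in item 1, in terms of a forecast error, when the noise may react to the schedule but has the same conditional mean for all versions (Section 6).

The table gives the optimal budgets for random-walk drift, in units of $\sigma^2\omega^{-2}\ln N$, as $N\to\infty$, $\omega/\sigma\to0$ and $s/\sigma\to0$.

| Search | $\omega\gg\sqrt{\sigma s}$ | $\omega\ll\sqrt{\sigma s}$ |
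|---|---|---|
| Deltas, two versions at a time | $32$ | $32$ |
| Deltas, $m$ versions at a time | $24m^2/(m^2-1)$ | $24m^2/(m^2-1)$ |
| Unrestricted | $8$ | $24$ |

The factor of three has a short explanation. Let $Q$ be the rank of the culprit in the current posterior, so that $Q$ is uniform on $[0,1]$. Running the version at posterior quantile $x$ gives the signal $\omega\mathbf 1_{Q\le x}$, whose variance is $\omega^2/4$ at the median. If the baseline is displaced by $\omega Q$, the signal becomes $\omega(\mathbf 1_{Q\le x}+Q)$. For every $x$ this is uniform on an interval of length $\omega$, with variance $\omega^2/12$.

A random walk knows nothing about $Q$. The main step of our proof shows that it can still conceal this displacement, because $Q$ moves only as fast as the search learns.

## 2 Conventions

We write $\mathbf 1$ for an indicator, $y_+=\max(y,0)$, and $Y_{<t}=(Y_1,\dots,Y_{t-1})$. A bar denotes an average over a finite list. Terms of a sequence with index below $1$ are zero. Relative entropy and mutual information are in nats. The confidence $\gamma\in(0,1)$ is fixed in all limits, and $y\sim z$ means $y/z\to1$.

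## 3 Problem Formalization

The programs are versions $0,1,\dots,N$, where $N\ge2$. An unknown *culprit* $K\in\{1,\dots,N\}$ makes versions $K,\dots,N$ slower by a known amount $\omega>0$. Run $i$ executes version $F_i$ and measures
$$T_i=\omega I_i+\mathcal E_i,\qquad I_i=\mathbf 1_{K\le F_i},$$
where $\mathcal E_i$ contains the baseline and all noise. For multiplicative effects, read $T_i$ as a log run time.

**Definition 1 (Search).** A search with budget $n$ makes at most $n$ runs and then names a commit $\hat K$. Its choices may depend on all earlier measurements and on private coin flips. It has confidence $\gamma$ if $P(\hat K=K)\ge\gamma$ for every $K$.

### 3.1 The Measurement Model

Our lower bounds hold in environments that ignore the schedule and whose law the search knows.

**Definition 2 (Gaussian environment).** For $\sigma>0$, $s\ge0$ and $a\in[0,1]$, let
$$\mathcal E_i=U_i+\sigma Z_i,\qquad U_i=aU_{i-1}+sZ_i',\qquad U_0=0,$$
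where all $Z_i$ and $Z_i'$ are independent standard normals. We denote by $n^*$ the least budget of a search with confidence $\gamma$ in this environment. For $s>0$, put
$$\rho=\frac{\sigma^2(1-a)^2}{\sigma^2(1-a)^2+s^2}.$$

The uncontrolled state $U_i$ is a random walk if $a=1$ and reverts to its mean if $a<1$. The number $\rho$ is the share of the jitter in the variance of a long average of the noise. It is zero for a random walk.

These environments satisfy the configuration model and the additive-effect assumption of Melis. That paper also requires bounded measurements. For any finite budget, clipping the jitter and the effect of the state at a high enough level restores boundedness and changes success probabilities arbitrarily little.

### 3.2 Combining Delta Experiments

**Definition 3 (Delta search).** A delta search of width $m$ divides its runs into consecutive experiments. Each experiment runs at most $m$ distinct versions, on a schedule that is drawn before its first run. It reports only the centred measurements $T_i-\bar T$, where $\bar T$ is the mean over that experiment. Later schedules and the final answer may depend on all earlier reports. We denote by $n_m^*$ the least budget of such a search with confidence $\gamma$ in a given Gaussian environment.

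This covers every adaptive combination of Melis's simple randomized and blocked experiments on at most $m$ versions, since their estimated deltas are functions of the centred measurements.

## 4 The Price of Drift

The lower bounds of this and the next section are proved in Appendix A, and the upper bounds in Appendix B.

**Theorem 4 (Lower bound).** In a Gaussian environment with $s>0$, every search with budget $n$ and confidence $\gamma$ satisfies
$$\frac{\omega}{\sigma}\sqrt{\frac{(1+\rho+\rho^2)\,n}{24}}\ \ge\ \Bigl(1-\frac{\omega}{\sqrt{\sigma s}}\Bigr)\sqrt{\ln N}-\sqrt{\ln(1/\gamma)}.\tag{1}$$
For every $s\ge0$, it also satisfies
$$\frac{\omega}{\sigma}\sqrt{\frac n8}\ \ge\ \sqrt{\ln N}-\sqrt{\ln(1/\gamma)}.\tag{2}$$

Inequality (2) is the familiar capacity bound for independent noise, and (1) is the new statement. For a random walk, each is sharp on one side of $\omega=\sqrt{\sigma s}$.

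**Theorem 5 (Random-walk drift).** In Gaussian environments with $a=1$, let $N\to\infty$, $\omega/\sigma\to0$ and $s/\sigma\to0$. Then
$$\frac{\omega^2n^*}{\sigma^2\ln N}\ \longrightarrow\ \begin{cases}8&\text{if }\sigma s/\omega^2\to0,\\[2pt] 24&\text{if }\sigma s/\omega^2\to\infty.\end{cases}$$

The scale $\sqrt{\sigma s}$ is the accuracy with which the baseline can be tracked. An average of the last $b$ baseline runs has squared error of order $\sigma^2/b+bs^2$, whose minimum is of order $\sigma s$.

The same drift is harmless when only two programs are compared. Running them in random order estimates their delta without bias and with variance at most $2\sigma^2+2s^2$, against $2\sigma^2$ without drift.

Mean reversion makes absolute times partly informative. The next theorem measures what they are worth.

**Theorem 6 (Mean-reverting drift).** Fix a Gaussian environment with $s>0$, and let $N\to\infty$ and $\omega\to0$. Then
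$$\frac{24\,\sigma^2}{1+\rho+\rho^2}\ \le\ \liminf\frac{\omega^2n^*}{\ln N}\ \le\ \limsup\frac{\omega^2n^*}{\ln N}\ \le\ \frac{24\,(\sigma+s)^2}{1+\rho+\rho^2}.$$

Every $\rho\in[0,1)$ occurs with $s/\sigma$ arbitrarily small. Hence the factor $1+\rho+\rho^2$ in (1) cannot be reduced for any $\rho$.

## 5 The Cost of Deltas

**Theorem 7 (Delta searches).** Fix $m\ge2$. In every Gaussian environment, a delta search of width $m$ with budget $n$ and confidence $\gamma$ satisfies
$$\frac{\omega}{\sigma}\sqrt{\frac{(1-m^{-2})\,n}{24}}\ \ge\ \sqrt{\ln N}-\sqrt{\ln(1/\gamma)}.\tag{3}$$
If $N\to\infty$, $\omega/\sigma\to0$ and $s/\sigma\to0$, then, for any values of $a$,
$$n_m^*\sim\frac{24m^2}{m^2-1}\cdot\frac{\sigma^2\ln N}{\omega^2}.$$

Widths $2$, $3$ and $5$ give the constants $32$, $27$ and $25$. Without drift, keeping only deltas costs a factor of at least three. In the second regime of Theorem 5, wide delta searches approach the unrestricted optimum. There, even exact knowledge of the dynamics adds nothing to leading order, which supports Melis's advice to discard absolute times.

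## 6 Adaptive Environments

The searches behind Theorem 7 use shuffled blocks of constant size. Melis shows that an environment which reacts to the schedule can bias such blocks. Drawing the version afresh for each run avoids this problem at the same leading cost.

In this section, an environment is any rule that gives the law of $\mathcal E_i$ from $K$, the history $(F_j,T_j)_{j<i}$ and $F_i$. It may be tailored to the search.

**Definition 8 (Forecastable environment).** An environment is $\nu$-forecastable if the following hold for every $K$, conditionally on the history and $F_i$.

1. The mean of $\mathcal E_i$ does not depend on $F_i$.
2. The search has a forecast $\hat T_i$, computed from the history, with $\mathrm E(T_i-\hat T_i)^2\le\nu^2$ and $\mathrm E|T_i-\hat T_i|^3\le2\nu^3$.

**Theorem 9 (Adaptive noise).** For every $\epsilon>0$ and $\gamma<1$ there are $N_0$ and $\omega_0>0$ with the following property. If $N\ge N_0$ and $\omega\le\omega_0\nu$, then one search with budget
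$$(24+\epsilon)\,\nu^2\omega^{-2}\ln N$$
has confidence $\gamma$ in every $\nu$-forecastable environment. It needs no knowledge of the environment beyond $\nu$ and the forecasts. The statement is false with any constant below $24$.

Melis's additive model with $|T_i|\le M$ is $M$-forecastable with $\hat T_i=0$, so the upper bound applies to it. The optimality claim concerns the whole forecastable class. We do not claim it for this bounded subclass.

## 7 Quantile Searches

All our upper bounds use one construction. Its parameters are a width $m$, a spread $\kappa\in[0,1]$ and a small cap $\eta>0$. It keeps probability weights $w(k)$ on the candidate commits, initially uniform. Write $W(f)=\sum_{k\le f}w(k)$.

**Definition 10 (Quantile search).** Each round has four steps.

1. **Shortlist.** While some candidate has weight above $\eta$, append it to a list, delete it, and renormalize the remaining weights. If none remain, fill the remaining rounds with dummy runs.
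2. **Choose versions.** For $j=1,\dots,m$, let
$$x_j=\frac12+\kappa\,\frac{2j-1-m}{2m},\qquad f_j=\min\{f:W(f)\ge x_j\}.$$
For every commit $k$, put
$$\psi_j(k)=\mathbf 1_{k\le f_j}-W(f_j),\qquad \phi_j(k)=\psi_j(k)-\bigl(1-\sqrt{1-\kappa}\bigr)\bar\psi(k).$$
3. **Measure.** Run versions from among the $f_j$ and form a score $S(k)$. This is a linear combination of the $\phi_j(k)$ whose coefficients depend on the measurements but not on $k$.
4. **Update.** If $\Gamma=\max_k|S(k)|$ is at most $1/2$, multiply each $w(k)$ by $1+S(k)$.

After a fixed number of rounds, bisect the first $\lfloor1+2\eta^{-1}\ln N\rfloor$ entries of the list by repeated comparisons with version $0$.

Since $\sum_kw(k)\phi_j(k)=0$, the update preserves the total weight. Appendix B specifies step 3 for each theorem.

With $\kappa=0$, the search runs the median version, as in classical noisy bisection. With $\kappa=1$ and large $m$, it in effect samples a version from the current weights. The latter is the choice that attains $24$.

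## 8 Further Considerations

### 8.1 Noisy Binary Search

Reweighting around a posterior median goes back to Horstein (1963) and Burnashev and Zigangirov (1974). For independent binary answers, the theory was developed by Karp and Kleinberg (2007), Ben-Or and Hassidim (2008), Dereniowski et al. (2021) and Gretta and Price (2023), and the sharp leading constant is known. Our constant $8$ is its Gaussian, weak-signal counterpart. We take multiplicative weights and the final search of a shortlist from this line of work.

Lazzaro and Pike-Burke (2025) locate a jump between two unknown levels under independent noise, with bounds that match up to constants. Their levels do not change over time. Xu (2026) gives a sufficient condition for searching with correlated binary errors. In software engineering, Ocariza (2022) studies the reliability of performance bisection, and Henderson et al. (2023) apply Bayesian search to flaky tests. We know of no earlier sharp constant for search with a drifting baseline.

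### 8.2 Common Shifts

Cancelling a common shift by centring a randomized action is standard in semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018), and Theorem 9 uses it. Kim (2026) and Zierahn et al. (2026) study best-arm identification under such shifts. Their lower bounds are worst cases over a class of shifts. Theorem 4 holds for one known noise process that is independent of the culprit and the search.

### 8.3 Sources of the Proof Techniques

The posterior rank is the central variable of posterior matching (Shayevitz and Feder, 2011). Conditioning on success to obtain a strong converse follows Gu and Effros (2009) and Tyagi and Watanabe (2020). The integral in Appendix A.3 is, up to scaling, the circular statistic of Watson (1961). The filter in Appendix B.5 is the steady-state Kalman filter. The new step is to hide a function of the posterior rank in the drift, and to bound the cost of doing so by the information that the search has gained.

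## 9 Conclusions

For a small regression under Gaussian jitter and a slow random walk, the asymptotic limits of the delta method are now known. Once the regression is well below the accuracy of baseline tracking, widening two-version experiments saves up to a quarter of the runs, and no method saves more. The remaining factor of three over a stateless machine cannot be removed.

We have not optimized the lower-order terms, which may matter for histories of practical length. The exact constant remains open when $\omega$ is comparable to $\sqrt{\sigma s}$, when $s$ is comparable to $\sigma$, and when there are several regressions.

## A Proofs of the Lower Bounds

Draw $\Theta$ uniformly from $(0,1]$, independently of the noise, and let $K=\lceil N\Theta\rceil$. By fixing its coins, we may assume that the search is deterministic and that $C=\{\hat K=K\}$ has probability $p\ge\gamma$. Let $P^*=P(\cdot\mid C)$, with expectation $\mathrm E^*$ and mutual information $I^*$.

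### A.1 Conditioning on Success

**Lemma 11.** Under $P$, let $Y_t=Z_t+A_t$ for $t=1,\dots,d$. Suppose that the $Z_t$ are independent standard normals, independent of $\Theta$, and that each $A_t$ is a bounded measurable function of $(\Theta,Y_{<t})$. Suppose also that $\hat K$ is a function of $Y$. Put $V=\mathrm E^*\sum_tA_t^2$. Then there is a number $D\ge\max\{\ln N,\ I^*(\Theta;Y)\}$ with
$$\sqrt D\le\sqrt{\ln(1/\gamma)}+\sqrt{V/2}.$$

*Proof.* Let $P_0$ be the law under which $\Theta$ is uniform and $Y$ is an independent standard normal vector. Let $D$ be the relative entropy of the $P^*$-law of $(\Theta,Y)$ with respect to $P_0$.

Since $P^*(C)=1$ and $P_0(C)=1/N$, data processing gives $D\ge\ln N$. Since $P_0$ is a product measure, $D\ge I^*(\Theta;Y)$.

Put $M=\sum_tA_tZ_t$. The density of the $P^*$-law with respect to $P_0$ is $p^{-1}\mathbf 1_C\exp(M+\frac12\sum_tA_t^2)$. Hence
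$$D=\ln(1/p)+\mathrm E^*M+V/2.$$
For $\lambda>0$, the variable $\exp(\lambda M-\frac{\lambda^2}2\sum_tA_t^2)$ has $P$-mean $1$, so its $P^*$-mean is at most $1/p$. Jensen's inequality gives $\lambda\mathrm E^*M-\lambda^2V/2\le\ln(1/p)$. Optimizing over $\lambda$ yields $\mathrm E^*M\le\sqrt{2V\ln(1/p)}$. Thus $D\le(\sqrt{\ln(1/p)}+\sqrt{V/2})^2$. ∎

We will construct the $Y_t$ recursively as auxiliary observations. They do not alter the actual search, so $P^*$ is fixed before any of them is defined. We may therefore use $P^*$ in defining $A_t$.

At every stage, $(\Theta,Y_{<t})$ has a density under $P$, and hence under $P^*$. So the $P^*$-conditional distribution function $\Pi$ of $\Theta$ given $Y_{<t}$ can be taken continuous. We call $Q=\Pi(\Theta)$ the *rank*. Under $P^*$, it is uniform on $[0,1]$ and independent of $Y_{<t}$.

If a version $F$ is determined by $Y_{<t}$, we call $X=\Pi(F/N)$ its *quantile*. Then
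$$\mathbf 1_{K\le F}=\mathbf 1_{Q\le X}\qquad P^*\text{-almost surely},\tag{4}$$
because the first event implies the second and both have conditional probability $X$.

### A.2 Proof of Theorem 4

For $\kappa\in[0,1]$, let
$$J(\kappa)=\frac{1-\kappa}4+\frac{\kappa^2}{12},\qquad\text{so that}\qquad J(1-\rho)=\frac{1+\rho+\rho^2}{12}.$$

**Lemma 12.** Let $\kappa\in(0,1]$, and let $g(u)$ be $u-\frac12$ clipped to $[-\kappa/2,\kappa/2]$. For all $x\in[0,1]$,
$$\int_0^1\bigl(\mathbf 1_{u\le x}-x+g(u)\bigr)^2du+\frac{1-\kappa}{\kappa}\int_0^1g(u)^2du\le J(\kappa).$$

*Proof.* Since $\int_0^1g=0$, the left side equals
$$x(1-x)+2\int_0^xg+\frac1\kappa\int_0^1g^2.$$
Its derivative is $2\bigl(g(x)-(x-\frac12)\bigr)$, which is nonnegative for $x\le\frac12$ and nonpositive for $x\ge\frac12$. The maximum is therefore at $x=\frac12$. Substituting $\int_0^{1/2}g=-\kappa/4+\kappa^2/8$ and $\int_0^1g^2=\kappa^2/4-\kappa^3/6$ gives $J(\kappa)$. ∎

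We may assume that the search makes exactly $n$ runs. Take $\kappa=1-\rho$ and $\ell=\lceil\sigma/s\rceil$.

**Step 1: auxiliary observations.** Let $\mathcal H_i=(Y_1',Y_1,\dots,Y_i',Y_i)$, and suppose that $\mathcal H_{i-1}$ has been defined and determines $T_{<i}$. It then determines $F_i$. Let $Q_i$ be the rank and $X_i$ the quantile of $F_i$, both given $\mathcal H_{i-1}$. Define
$$g_i=g(Q_i),\qquad G_i=\frac1\ell\sum_{l=0}^{\ell-1}g_{i-l},$$
$$Y_i'=Z_i'-\frac\omega s\,(G_i-aG_{i-1}),\qquad Y_i=Z_i+\frac\omega\sigma\,(I_i-X_i+G_i).$$
Both shifts are bounded functions of $(\Theta,\mathcal H_{i-1})$.

The displaced state $\tilde U_i=U_i-\omega G_i$ satisfies
$$\tilde U_0=0,\qquad\tilde U_i=a\tilde U_{i-1}+sY_i',\qquad T_i=\tilde U_i+\omega X_i+\sigma Y_i.$$
So $\mathcal H_i$ determines $T_i$, and the recursion continues. In particular, $\mathcal H_n$ determines $\hat K$.

Write $\|B_i\|^2=\sum_{i=1}^n\mathrm E^*B_i^2$ for a sequence $(B_i)$. Lemma 11 applies with
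$$\frac V{\omega^2}=\frac{\|I_i-X_i+G_i\|^2}{\sigma^2}+\frac{\|G_i-aG_{i-1}\|^2}{s^2}.\tag{5}$$
Let $D$ be the number that it provides.

**Step 2: the rank moves slowly.** Let $\iota_j=I^*(\Theta;\mathcal H_j)$. This sequence increases from $0$ to at most $D$.

For $i>l$, the difference $|Q_i-Q_{i-l}|$ is at most the total variation distance between the $P^*$-posteriors given $\mathcal H_{i-1}$ and $\mathcal H_{i-1-l}$. The expected relative entropy of the first posterior with respect to the second is $\iota_{i-1}-\iota_{i-1-l}$. As $g$ is $1$-Lipschitz, Pinsker's inequality gives
$$\mathrm E^*(g_i-g_{i-l})^2\le\tfrac12(\iota_{i-1}-\iota_{i-1-l}).$$
For $i\le l$, the left side is $\mathrm E^*g_i^2\le1/12$. Summing over $i$ and using $D\ge\ln2$, we get
$$\|g_i-g_{i-l}\|^2\le l\,(D/2+1/12)\le lD.$$
By convexity, and because $G_i-G_{i-1}=(g_i-g_{i-\ell})/\ell$,
$$\|G_i-g_i\|^2\le\frac{(\ell-1)D}2,\qquad\|G_i-G_{i-1}\|^2\le\frac D\ell,\qquad\|G_i\|\le\|g_i\|.$$
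Writing $G_i-aG_{i-1}=(1-a)G_i+a(G_i-G_{i-1})$, we obtain
$$\|G_i-aG_{i-1}\|\le(1-a)\|g_i\|+\sqrt{D/\ell}.$$

**Step 3: the bound on $V$.** Since $\sigma^2(1-a)^2/s^2=(1-\kappa)/\kappa$, identity (4) and Lemma 12 give
$$\frac{\|I_i-X_i+g_i\|^2}{\sigma^2}+\frac{(1-a)^2\|g_i\|^2}{s^2}\le\frac{nJ(\kappa)}{\sigma^2}.$$
Insert the bounds of Step 2 into (5) and use the triangle inequality in $\mathbb R^2$. With $\ell-1\le\sigma/s\le\ell$, this gives
$$\frac{\sqrt V}{\omega}\le\frac{\sqrt{nJ(\kappa)}}\sigma+\sqrt{D\Bigl(\frac{\ell-1}{2\sigma^2}+\frac1{\ell s^2}\Bigr)}\le\frac{\sqrt{nJ(\kappa)}}\sigma+\sqrt{\frac{2D}{\sigma s}}.$$
Lemma 11 now yields
$$\Bigl(1-\frac\omega{\sqrt{\sigma s}}\Bigr)\sqrt D\le\sqrt{\ln(1/\gamma)}+\frac\omega\sigma\sqrt{\frac{nJ(\kappa)}2}.$$
If $\omega<\sqrt{\sigma s}$, then (1) follows from $D\ge\ln N$. Otherwise (1) is trivial.

For (2), repeat Step 1 with $G_i=0$ and $Y_i'=Z_i'$. Given $\mathcal H_{i-1}$, the $P^*$-mean of $(I_i-X_i)^2$ is $X_i(1-X_i)\le1/4$. So $V\le n\omega^2/(4\sigma^2)$, and Lemma 11 gives (2). ∎

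### A.3 Proof of Inequality (3)

A delta search can simulate the state $U_i$ and add its centred values to the reports. It therefore suffices to treat $s=0$. Pad the search with empty experiments so that there are $n$ of them, and give each experiment its own $n$ standard normals.

Consider an experiment with $b\ge1$ runs. Let $Q$ be the rank and $X_1,\dots,X_b$ the quantiles of its versions, given the auxiliary observations of earlier experiments. Put $\chi_i=I_i-X_i+Q-\frac12$, and define
$$Y_i=Z_i+\frac\omega\sigma(\chi_i-\bar\chi)\quad(i\le b),\qquad Y_i=Z_i\quad(b<i\le n).$$
Then $T_i-\bar T=\sigma(Y_i-\bar Y)+\omega(X_i-\bar X)$, with averages over $i\le b$. So the auxiliary observations determine the report, and Lemma 11 applies.

By (4), almost surely $\chi_i=\{Q-X_i\}-\frac12$, where braces denote the fractional part. View $\chi_i$ as a function of $Q=u$ on the circle $\mathbb R/\mathbb Z$. Then $\int\chi_i^2=1/12$, and so
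$$\frac1b\sum_{i=1}^b\int(\chi_i-\bar\chi)^2du=\frac1{12}-\int\bar\chi^2du.$$

The points $X_i$ cut the circle into at most $m$ arcs, on each of which $\bar\chi$ is affine with slope $1$. An arc of length $y$ contributes at least $y^3/12$ to $\int\bar\chi^2$. The lengths sum to $1$, so convexity gives $\int\bar\chi^2\ge1/(12m^2)$.

Summing over the experiments yields $V\le n\omega^2(1-m^{-2})/(12\sigma^2)$. Lemma 11 gives (3). ∎

## B Proofs of the Upper Bounds

### B.1 Analysis of the Quantile Search

Let $J_m(\kappa)=J(\kappa)-\kappa^2/(12m^2)$. We always take $\eta<\sqrt{J_m(\kappa)}$ and write
$$\Lambda=\bigl(\sqrt{J_m(\kappa)}-\eta\bigr)^2,\qquad\Phi=\frac1m\sum_{j=1}^m\phi_j(K)^2.$$
Note that $|\psi_j|\le1$ and $|\phi_j|\le2$. The first lemma shows that the chosen versions are informative wherever the culprit lies, however small its weight.

**Lemma 13.** In every round and for every $K$, we have $\Phi\ge\Lambda$.

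*Proof.* First replace $W(f_j)$ by $x_j$ in the definition of $\psi_j(K)$. The indicator $\mathbf 1_{K\le f_j}$ is zero for the first $q$ indices and one for the rest, for some $q\in\{0,\dots,m\}$. With $y=q/m$,
$$\bar\psi=\tfrac12-y,\qquad\overline{\psi^2}=\overline{x^2}+\frac1m\sum_{j>q}(1-2x_j)=\overline{x^2}-\kappa y(1-y).$$
Since $\overline{x^2}=\frac14+\kappa^2(1-m^{-2})/12$, it follows that
$$\overline{\phi^2}=\overline{\psi^2}-\kappa\bar\psi^2=\overline{x^2}-\kappa/4=J_m(\kappa).$$

After the shortlisting step, $0\le W(f_j)-x_j\le\eta$. The linear map $\psi\mapsto\phi$ does not increase the root mean square. So restoring $W(f_j)$ changes the root mean square of $\phi$ by at most $\eta$. ∎

Let $S_t$ and $\Gamma_t$ refer to round $t$. Given a filtration $(\mathcal F_t)$ to which the weights and scores are adapted, put
$$d_t=\mathrm E\bigl[S_t(K)-\tfrac12S_t(K)^2\bigm|\mathcal F_{t-1}\bigr].$$
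Dummy rounds contribute zero to all expectations below.

A *probe* of version $f$ is a statistic that uses at most two new runs, has conditional mean $\omega\mathbf 1_{K\le f}$ given the past, and has second moment $O(1)$.

**Lemma 14.** Fix $\eta$, $\beta>0$ and $\epsilon\in(0,1)$, and let $N\to\infty$ and $\omega\to0$. Suppose that probes are available and that, uniformly in $t$ and $K$,
$$\mathrm E\,\Gamma_t^3=O(\omega^3),\qquad\mathrm E(\beta\omega^2-d_t)_+=o(\omega^2).$$
Then $r=\lceil(1+\epsilon)\ln N/(\beta\omega^2)\rceil$ rounds, followed by $o(\omega^{-2}\ln N)$ runs, find $K$ with probability tending to $1$, uniformly in $K$.

*Proof.* Let $L_t=\ln(1+S_t(K))$ if $\Gamma_t\le\frac12$, and $L_t=0$ otherwise. In both cases,
$$L_t\ge S_t(K)-\tfrac12S_t(K)^2-4\Gamma_t^3,\qquad L_t^2\le2\Gamma_t^2.$$
Hence $\mathrm E[L_t\mid\mathcal F_{t-1}]\ge\beta\omega^2-e_t$, where $e_t\ge0$ and $\mathrm E\sum_{t\le r}e_t=o(\ln N)$.

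The martingale differences $L_t-\mathrm E[L_t\mid\mathcal F_{t-1}]$ have total variance $O(r\omega^2)=O(\ln N)$. By Markov's inequality and Doob's maximal inequality, with probability tending to $1$,
$$L_1+\dots+L_t\ge t\beta\omega^2-\tfrac\epsilon2\ln N$$
for all non-dummy rounds $t\le r$. We work on this event.

Each deletion multiplies the surviving weights by at least $(1-\eta)^{-1}\ge e^\eta$. If $K$ is still a candidate after $t$ rounds and $q$ deletions, then
$$0\ge\ln w(K)\ge-(1+\tfrac\epsilon2)\ln N+t\beta\omega^2+q\eta.$$
This is impossible for $t=r$, so $K$ enters the list. It also shows that at most $2\eta^{-1}\ln N$ entries precede $K$.

Bisecting the retained entries takes $O(\ln\ln N)$ questions of the form "is $K\le f$?". Answer each by comparing the average of $\lceil\omega^{-2}\sqrt{\ln N}\rceil$ probes with $\omega/2$. The probe errors are martingale differences, so Chebyshev's inequality bounds the probability of each wrong answer by $O(1/\sqrt{\ln N})$. A union bound finishes the proof. ∎

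In a Gaussian environment,
$$\operatorname{Var}(U_{i+1}-U_i)=s^2+(1-a)^2\operatorname{Var}U_i\le2s^2.\tag{6}$$
So running $f$ and $0$ in random order and subtracting the measurement of $0$ gives a probe whenever $\sigma,s=O(1)$. This probe is a delta experiment of width $2$.

### B.2 The Upper Bound in Theorem 7

Rescale so that $\sigma=1$, and take $\kappa=1$. In each round, run $f_1,\dots,f_m$ once each in uniformly random order. Let $i(j)$ be the run assigned to index $j$, and put
$$S(k)=\omega\sum_j\bigl(T_{i(j)}-\omega W(f_j)\bigr)\phi_j(k).$$
Since $\sum_j\phi_j(k)=0$, the score depends only on the centred measurements. Thus this is a delta search of width $m$. Moreover,
$$S(K)=\omega^2m\Phi+\omega\sum_j\bigl(Z_{i(j)}+U_{i(j)}\bigr)\phi_j(K).$$

Let the filtration contain the earlier rounds and the entire path of $U$. The random order gives $\sum_jU_{i(j)}\phi_j(K)$ conditional mean zero. Its absolute value is at most $2m\Omega$, where $\Omega$ is the range of $U$ during the round. By (6), $\mathrm E\,\Omega^3=O(s^3)$. Therefore
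$$d_t\ge\tfrac12\omega^2m\Phi-O(\omega^2\Omega^2+\omega^4),\qquad\mathrm E\,\Gamma_t^3=O(\omega^3).$$

As $s\to0$, Lemmas 13 and 14 apply with $\beta=m\Lambda/2$. The number of runs is $(1+\epsilon+o(1))\,2\ln N/(\Lambda\omega^2)$. Letting $\epsilon,\eta\to0$ gives the constant $2/J_m(1)=24m^2/(m^2-1)$. Together with (3), this proves Theorem 7. ∎

### B.3 Proof of Theorem 5

If $\sigma s/\omega^2\to\infty$, the lower bound is (1) with $\rho=0$. The upper bound follows from Theorem 7, because $n^*\le n_m^*$ for every $m$.

If $\sigma s/\omega^2\to0$, the lower bound is (2). For the upper bound, rescale so that $\sigma=1$, and set
$$q=\min\{\omega^2/s,\sqrt{\ln N}\},\qquad b_0=\lceil q/\omega^2\rceil,\qquad b_1=\lceil b_0/\epsilon\rceil,$$
reading $\omega^2/0$ as $\infty$. Then $q\to\infty$.

Alternate between $b_0$ runs of version $0$ and $b_1$ rounds of one run each, with $m=1$ and $\kappa=0$. Let $\hat T_i$ be the mean of the latest batch of baseline runs. The error $\Delta_i=U_i-\hat T_i$ is a centred Gaussian with variance at most
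$$1/b_0+(b_0+b_1)s^2=O(\omega^2/q)=o(\omega^2).$$
Use the score
$$S(k)=\omega\bigl(T_i-\hat T_i-\omega W(f_1)\bigr)\psi_1(k)=\omega\bigl(Z_i+\Delta_i+\omega\psi_1(K)\bigr)\psi_1(k).$$
Conditioning on the path of $U$ and all earlier runs, we get
$$d_t\ge\tfrac12\omega^2\Phi-\omega|\Delta_i|-\omega^2(\Delta_i^2+\omega^2),\qquad\mathrm E\,\Gamma_t^3=O(\omega^3).$$

Lemma 14 applies with $\beta=\Lambda/2=(\frac12-\eta)^2/2$. The baseline batches add at most $\epsilon r+b_0$ runs, and $b_0=o(\omega^{-2}\ln N)$. Letting $\epsilon,\eta\to0$ gives the constant $8$. ∎

### B.4 The Upper Bound in Theorem 9

Rescale so that $\nu=1$, and take $\kappa=1$. Each round draws $j$ uniformly from $\{1,\dots,m\}$, runs $f_j$ once, and sets
$$R=T_i-\hat T_i-\omega W(f_j),\qquad S(k)=\omega R\,\phi_j(k).$$
Then $R=(\mathcal E_i-\hat T_i)+\omega\psi_j(K)$. Given the past, the mean of the first term does not depend on $j$, while $\phi_j(K)$ averages to zero over $j$. Hence
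$$\mathrm E[S(K)\mid\text{past}]=\omega^2\Phi,\qquad\mathrm E[S(K)^2\mid\text{past}]\le\omega^2(1+\omega)^2\Phi.$$
It follows that $d_t\ge\omega^2\Lambda/2-O(\omega^3)$. Also $\Gamma_t\le2\omega|R|$, so $\mathrm E\,\Gamma_t^3=O(\omega^3)$.

For a probe, choose $f$ or $0$ by a fair coin. Return $2(T_i-\hat T_i)$ in the first case and $-2(T_i-\hat T_i)$ in the second.

All these bounds are uniform over forecastable environments, so Lemma 14 applies along any sequence of them with $\beta=\Lambda/2$. Since $2/\Lambda\to24$ as $m\to\infty$ and $\eta\to0$, the upper bound follows. Optimality is proved in B.6. ∎

### B.5 Proof of Theorem 6

The lower bound follows from (1). For the upper bound, we first make the noise independent by filtering.

**Filtering.** Let $v>\sigma^2$ be the solution of
$$v+a^2\sigma^4/v=s^2+\sigma^2(1+a^2).$$
Then $v\ge\sigma^2+s^2$. Also
$$s^2=(v-\sigma^2)(1-a^2\sigma^2/v)\ge(v-\sigma^2)^2/v\ge(\sqrt v-\sigma)^2,$$
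so $v\le(\sigma+s)^2$. Put
$$c=a\sigma^2/v<1,\qquad h_l=(a-c)c^{l-1}\ge0,\qquad H=\sum_{l\ge1}h_l=\frac{a-c}{1-c}\le1.$$
Since $v(1-c)^2=s^2+\sigma^2(1-a)^2$, we have $(1-H)^2=\rho v/\sigma^2\ge\rho$.

The search draws one normal variable $\zeta$ with mean zero and variance $v-\sigma^2-s^2$, and adds $a^{i-1}\zeta$ to measurement $i$. Denote the resulting measurements and noise by $\tilde T_i$ and $\tilde{\mathcal E}_i$.

The Gaussian sequence $\tilde{\mathcal E}_i-a\tilde{\mathcal E}_{i-1}$ has a tridiagonal covariance matrix. Its first diagonal entry is $v$, its other diagonal entries are $v(1+c^2)$, and its adjacent entries are $-cv$. This is the covariance of $\xi_i-c\xi_{i-1}$ for independent $\xi_i$ of variance $v$. Inverting that relation shows that the variables
$$\xi_i=\tilde{\mathcal E}_i-\sum_{l\ge1}h_l\tilde{\mathcal E}_{i-l}\tag{7}$$
are independent centred normals of variance $v$. Rescale so that $v=1$.

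**The search.** Take $\kappa=1-(1-H)^2$, so that $\phi_j=\psi_j-H\bar\psi$. Each round has $b$ runs, where $b$ is a large constant. Run $i$ executes $f_{j(i)}$, with the $j(i)$ independent and uniform. Using the weights of the round that contains $i$, put
$$B_i=\tilde T_i-\omega W(f_{j(i)}),\qquad R_i=B_i-\sum_{l\ge1}h_lB_{i-l},\qquad S(k)=\omega\sum_{i\text{ in the round}}R_i\,\phi_{j(i)}(k).$$
With $\Psi_i=\psi_{j(i)}(K)$, equation (7) gives
$$R_i=\xi_i+\omega\delta_i,\qquad\delta_i=\Psi_i-\sum_{l\ge1}h_l\Psi_{i-l},\qquad|\delta_i|\le2.$$

Condition on the $\xi_i$ and $j(i)$ of earlier rounds, which determine the current weights. Suppose that $i$ is the $q$th run of the current round. For $l<q$, the variable $\Psi_{i-l}$ is independent of $j(i)$ and has mean $\bar\psi(K)$. For $l\ge q$, it differs from $\bar\psi(K)$ by at most $2$. Thus
$$\mathrm E\bigl[\delta_i\,\phi_{j(i)}(K)\bigm|\text{earlier rounds}\bigr]\ge\Phi-4\sum_{l\ge q}h_l.$$

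Let $h^*=\sum_llh_l<\infty$. Summing over $q$, the conditional mean of $S(K)$ is at least $\omega^2(b\Phi-4h^*)$. Its conditional second moment is $\omega^2b\Phi+O(\omega^3)$, and $\mathrm E\,\Gamma_t^3=O(\omega^3)$.

Lemma 14 applies with $\beta=b\Lambda/2-4h^*$ and $b$ runs per round. Let $b,m\to\infty$ and $\epsilon,\eta\to0$, and undo the scaling. This gives
$$\limsup\frac{\omega^2n^*}{\ln N}\le\frac{2v}{J(\kappa)}\le\frac{2(\sigma+s)^2}{J(1-\rho)},$$
because $J$ is decreasing on $[0,1]$ and $\kappa\le1-\rho$. ∎

### B.6 Optimality in Theorem 9

Take $a=1$, and regard the noise $\tilde{\mathcal E}_i$ of B.5 as an environment in its own right. Its conditional law does not depend on $F_i$.

Use the forecast $\hat T_i=\sum_lh_l\tilde T_{i-l}$. By (7), the forecast error is $\xi_i+\omega(I_i-\sum_lh_lI_{i-l})$. This is conditionally normal, with variance $v$ and mean at most $\omega$ in absolute value. Every normal variable $Y$ satisfies $\mathrm E|Y|^3\le\sqrt3\,(\mathrm EY^2)^{3/2}$. So the environment is $\nu$-forecastable with $\nu^2=(\sigma+s)^2+\omega^2$.

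A search in the original random-walk environment can simulate this one by drawing $\zeta$, so (1) applies with $\rho=0$. Let $N\to\infty$, $s/\sigma\to0$ and $\omega/\sqrt{\sigma s}\to0$. Then $\nu\sim\sigma$, and every search with confidence $\gamma$ needs at least $(24-o(1))\,\nu^2\omega^{-2}\ln N$ runs. ∎
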